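# On the Convergence of Backpropagation for Overlapping Classes with a Linear Bayes Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gori and Tesi proved that a network with one hidden layer has no suboptimal local minima on linearly separable patterns, and suggested that a slight overlap of the classes does little harm. This paper proves a convergence theorem that allows any amount of overlap. We consider two classes whose Bayes rule is linear and whose decision regions are connected, with the difference of the class densities locally bounded away from zero inside them. The network has one hidden layer of any width and a logistic output, and the cost is the expected absolute error. For nondecreasing, Lipschitz, piecewise smooth activations, including sigmoids and rectifiers, gradient flow from any initial weights drives the cost either to the Bayes error or to the error of a constant rule. A network that once beats the constant rules therefore becomes Bayes optimal. A similar result holds for on-line backpropagation with smooth bounded activations and decreasing learning rates. Under a weighted Poincaré inequality, which holds for two equiprobable Gaussian classes $N(\pm\mu,I)$, the convergence time is polynomial. For the quadratic cost, we prove convergence for nonoverlapping classes and stability under slight overlap.

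**Index Terms**—Backpropagation, Bayes error, isoperimetry, label noise, local minima at infinity, multilayered networks, overlapping classes.

## I. Introduction

Backpropagation (BP) trains multilayered networks by gradient descent on a nonconvex cost. One of the first explanations of its success is due to Gori and Tesi [7]. They showed that linear separability rules out suboptimal local minima for networks with one hidden layer, whatever their width. They also remarked that practical problems are often only nearly separable, and reported that a slight overlap did not disturb convergence in their experiments [7, Sec. V].

Two obstacles separate their theorem from this remark. The first is that the proof rests on the signs of the delta errors, and one pattern on the wrong side of the hyperplane destroys those signs. The second is present even without overlap. The optimal weights are infinite, so the absence of local minima does not imply convergence. The units may saturate, and the gradient may fade, while many patterns are still misclassified.

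Later work removed these obstacles only in part. Liang *et al.* [10] extended the description of the local minima for separable data. Brutzkus *et al.* [1] proved convergence at every width for separable data, using leaky rectifiers, which never saturate, and fixed output weights. They also found bad local minima for ordinary rectifiers, which Wang *et al.* [14] avoid by injecting noise. Frei *et al.* [5] allowed arbitrary label noise for leaky rectifiers and isotropic log-concave inputs, and reached roughly the square root of the best linear error. The optimal error has been reached for a single unit constrained to a sphere [4]. Other guarantees of optimality let the width tend to infinity [3], [8], [12].

This paper deals with both obstacles at every finite width, with all weights trained. We assume that the Bayes rule is linear and that its two decision regions are connected, in the sense of Section III. For the absolute cost, we prove that gradient flow has only two outcomes: the Bayes error or the error of a constant rule. No margin, noise bound or special form of the densities is needed. We then treat on-line BP, the quadratic cost with slight overlap, and rates of convergence, each under additional hypotheses.

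The main tool is a new inequality. The norm of the gradient in weight space, multiplied by the norm of the weights, bounds a weighted total variation of the network output in pattern space. Consequently, learning cannot stall while the decision surface of the network cuts through a decision region.

Section II fixes the notation, and Section III states the results. Section IV gives examples of failure when a hypothesis is dropped. Section V compares the results with earlier work, and Section VI concludes. The proofs are in the Appendix.

## II. Learning Overlapping Classes with BP

As in [7], a learning problem has three components.

- *Learning Environment.* An example consists of a point $x\in\mathbb R^d$ and a label $y=\pm1$. The two classes have densities $p_+$ and $p_-$, whose integrals are the prior probabilities $\pi_+$ and $\pi_-$. We put
$$q=p_+-p_-,\qquad B=\int\min(p_+,p_-)\,dx,$$
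so that $B$ is the Bayes error. The network receives the pattern $X=\Phi(x)\in\mathbb R^{n_0}$, where $\Phi$ is locally Lipschitz and $D=1+\mathbb E|X|^2$ is finite. The standard case is $\Phi(x)=(x,1)$, which supplies the thresholds. Other choices describe a fixed preprocessing, or patterns that lie on a low-dimensional surface.

- *Network.* There are $n\ge1$ hidden units and one output $u$:
$$f(x)=b+\sum_{j=1}^n v_j\,\sigma(w_j\cdot X),\qquad u(x)=\frac1{1+e^{-f(x)}}.$$
All the weights are collected in a vector $\theta$, with Euclidean norm $|\theta|$. The network chooses the class $+1$ when $f>0$.

  Throughout, $\sigma$ is nondecreasing, 1-Lipschitz, and $C^1$ except at finitely many points, where $\sigma'$ is given any value in $[0,1]$. We call $\sigma$ *squashing* if it is also bounded and $C^2$, with $\sigma''$ bounded.

- *Cost Index.* The targets are the asymptotic values $1$ and $0$. For $r\ge1$, the Minkowski-$r$ cost is
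$$E(\theta)=\int\big[(1-u)^rp_++u^rp_-\big]dx=\mathbb E\,\ell(yf(x)),\qquad \ell(z)=(1+e^z)^{-r}.$$
The absolute cost has $r=1$ and the quadratic cost has $r=2$. We write $E_c$ for the least cost of a constant output in $[0,1]$. For $r=1$, $E_c=\min(\pi_+,\pi_-)$.

For one example, BP computes $g(\theta;x,y)=y\,\ell'(yf)\nabla_\theta f$. Its expectation $G(\theta)$ is the gradient of $E$ when $\sigma$ is $C^1$. We consider two ways of updating the weights.

1) *Gradient flow* is any locally absolutely continuous curve on $[0,\infty)$ with $\dot\theta=-G(\theta)$ almost everywhere. Such curves exist when $\sigma$ is $C^1$, by Peano's theorem and the bound (8) below. They also exist for the rectifier with $\sigma'(0)=0$ and the standard $\Phi$, since a unit that reaches $w_j=0$ can stay there.

2) *Pattern mode*, or on-line BP, uses independent examples and learning rates $\eta_t$:
$$\theta_{t+1}=\theta_t-\eta_t\,g(\theta_t;x_t,y_t).$$

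## III. Conditions Ensuring Convergence to the Bayes Error

We use the following *OC (overlapping classes) hypotheses*.

1) There are nonempty connected open sets $\Omega_+$ and $\Omega_-$ such that $q=0$ almost everywhere outside their union. On every compact subset of $\Omega_\pm$, the function $\pm q$ is bounded below by a positive constant almost everywhere.
2) For some unit vector $e$, the function $A(x)=e\cdot\Phi(x)$ is positive on $\Omega_+$ and negative on $\Omega_-$.
3) Either $r=1$, or $B=0$.

For continuous densities and the standard $\Phi$, OC.1 and OC.2 say that the sets $\{p_+>p_-\}$ and $\{p_+<p_-\}$ are nonempty, connected, and on opposite sides of a hyperplane. With the absolute cost, the amount of overlap is unrestricted.

The first theorem describes the cost surface, including its stationary configurations at infinity.

**Theorem 1:** Let the OC hypotheses hold, and let $\theta_k$ be any sequence such that
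$$(1+|\theta_k|)\,|G(\theta_k)|\to0.\tag{1}$$
Then every limit point of $E(\theta_k)$ either equals $B$ or is at least $E_c$. For $r=1$, it is one of $B,\pi_+,\pi_-,1-B$. Moreover, if $G(\theta)=0$, the output is constant on $\Omega_+\cup\Omega_-$.

*Proof:* See the Appendix. □

Condition (1) is that of Cerami [2] in critical point theory. The factor $1+|\theta_k|$ is essential, since saturation alone can make the gradient small. Gradient methods produce such sequences, and this leads to the main result.

**Theorem 2:** Let the OC hypotheses hold. The width and the initial weights $\theta_0$ are arbitrary.

1) Along every gradient flow, the cost converges either to $B$ or to a value at least $E_c$. For $r=1$, the limit is $B$, $\pi_+$ or $\pi_-$. If the cost is ever below $E_c$, then both the cost and the probability of misclassification converge to $B$.
2) Let $\sigma$ be squashing, and use pattern mode with $\eta_t=\eta(t+1)^{-a}$, where $\eta>0$ and $5/6<a\le1$. Almost surely, the cost converges to one of the values allowed by Theorem 1. If $E(\theta_0)<E_c$, the probability that the limit is $B$ tends to one as $\eta\to0$.

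*Proof:* See the Appendix. □

For equiprobable classes, a simple initialization excludes the constant outcome.

**Corollary 1:** Let the OC hypotheses hold with $\pi_+=\pi_-$, and start from $v=0$, $b=0$. Gradient flow drives the cost to $B$ unless $\mathbb E[y\,\sigma(w_j\cdot X)]=0$ for every $j$ at the start. If $\sigma$ is strictly increasing, the exceptional hidden weights form a set of measure zero.

*Proof:* See the Appendix. □

The next corollary concerns batch mode on a finite training set. With $r=2$ and $B=0$, it gives a precise form to the remark of Gori and Tesi on slight overlap.

**Corollary 2:** Let the OC hypotheses hold, let $\sigma$ be squashing, and let $E(\theta_0)<E_c$. For every $\varepsilon>0$ there are $\alpha>0$ and $t_0$, depending also on the environment, the network and $\theta_0$, with the following property. Draw $T$ independent examples, let an adversary change at most $\alpha T$ labels, and run gradient flow from $\theta_0$ on the mean training cost. With probability tending to one as $T\to\infty$, the training cost is at most $B+\varepsilon$ at all times $t\ge t_0$, and $E\le B+\varepsilon$ at time $t_0$.

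*Proof:* See the Appendix. □

To obtain a rate, we need to measure how well the regions are connected. We say that the environment has *connectivity* $\kappa\in(0,1]$ if $\Phi$ is 1-Lipschitz and, for both signs and every bounded locally Lipschitz function $h$,
$$\kappa\,\inf_{c\in\mathbb R}\int_{\Omega_\pm}|h-c|\,|q|\,dx\le\int_{\Omega_\pm}|A|\,|\nabla h|\,|q|\,dx.\tag{2}$$
This weighted Poincaré inequality involves only the learning environment.

**Theorem 3:** Let the OC hypotheses hold with $r=1$ and connectivity $\kappa$.

1) For every width and every $\theta$,
$$(1+|\theta|)\,|G(\theta)|\ \ge\ \frac{\kappa}{26}\,\min\{E(\theta)-B,\ E_c-E(\theta)\}.\tag{3}$$
2) Let $0<\varepsilon\le E_c-E(\theta_0)$, $R=1+|\theta_0|$ and $\tau=R^2\varepsilon^{-230/\kappa}$. Gradient flow satisfies $E\le B+\varepsilon$ from time $\tau$ on.
3) Suppose also that $\sigma$ is $C^2$, with $\sigma(0)=0$ and $|\sigma''|\le1$, as is the case for $\tanh$. Put $K_0=C_0\tau^4D^2\varepsilon^{-4}$, where $C_0$ is an absolute constant. Run $K\ge K_0$ steps of pattern mode with constant rate $\tau/K$. Then $E(\theta_K)\le B+\varepsilon$ with probability at least $1-\varepsilon$. This remains true if each training label is corrupted, in any way, with probability at most $1/K_0$ given the past.

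*Proof:* See the Appendix. □

The width enters these bounds only through the norm of the initial weights. In two standard models, $\kappa$ does not depend on the dimension.

**Corollary 3:** Let $\Phi(x)=(x,1)$ and $r=1$. The OC hypotheses and (2) hold in the following cases.

1) The classes are equiprobable with laws $N(\mu,I)$ and $N(-\mu,I)$, for any $\mu\ne0$. Here $\kappa=1/8$.
2) The point $x$ is standard Gaussian. Its label is given by a hyperplane through the origin and is then flipped with a probability that depends arbitrarily on $x$ and is at most $(1-\beta)/2$, with $\beta>0$ (Massart noise). Here $\kappa=\beta/8$.

*Proof:* See the Appendix. □

## IV. Some Examples of Failure

Both examples have $d=1$ and $\Phi(x)=(x,1)$, and both work at every width.

### Example 1: A Disconnected Class

Let $\sigma$ be the rectifier and $r=1$. The negative class is uniform on $I_0=(-4,-3)$ and has mass $1/2$. The positive class is uniform on $I_1=(-2,-1)$ and $I_2=(2,3)$, with mass $1/4$ on each. The classes are linearly separable, so $B=0$ and $E_c=1/2$. Only connectedness fails.

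Start with all $v_j>0$, with every $w_j\cdot X$ positive on $\overline{I_2}$ and negative on $\overline{I_0}\cup\overline{I_1}$, and with $E<1/2$. These conditions define an open set of weights. It is nonempty, because the last condition follows from the others when $b=0$.

As long as these signs hold, $v_j$ increases and $\dot w_j$ is a positive combination of vectors $(x,1)$ with $x\in I_2$. The product $(x,1)\cdot(x',1)$ is then positive for $x'\in I_2$ and negative for $x'\in I_0\cup I_1$. Hence the signs persist forever.

The output therefore always takes a common value $u$ on $I_0$ and $I_1$, and
$$E\ge u/2+(1-u)/4\ge1/4.$$
The limiting cost lies in $[1/4,1/2)$, strictly between $B$ and $E_c$. □

### Example 2: The Quadratic Cost with Overlap

Let $\sigma=\tanh$, $r=2$, and let $x$ be uniform on $(-1,1)$. Fix weights $\theta^*$ for which $f$ is strictly increasing and $f(0)=0$, and call the output $u^*$. Choose the posterior probability of the positive class to be
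$$P(x)=u^*(x-s)+\zeta(x),$$
where $s>0$ is small and $\zeta$ is supported in $[1/2,1]$.

The functions $\partial u^*/\partial\theta_i$ are analytic, so restriction to $[1/2,1]$ is injective on their span. We can therefore choose $\zeta$, of uniform size $O(s)$, so that $P-u^*$ is orthogonal to all of them. For small $s$, OC.1 and OC.2 hold with $\Omega_-=(-1,s)$ and $\Omega_+=(s,1)$.

Up to an additive constant, the cost is $\mathbb E(u-P)^2$. Thus $\theta^*$ is stationary, and its cost is below $E_c$ for small $s$. Its threshold is $0$, whereas the Bayes threshold is $s$. If the functions $\partial u^*/\partial\theta_i$ are linearly independent, the Hessian is twice their Gram matrix plus $O(s)$, and $\theta^*$ is a strict local minimum. Hence OC.3 cannot be dropped. □

## V. Discussion

Table I lists the closest results that do not require a large width.

**TABLE I. Guarantees for Networks of Bounded Width**

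| Publication | Network | Environment | Conclusion |
|---|---|---|---|
| Gori–Tesi [7] | Sigmoids, any width | Separable finite set | No suboptimal local minima |
| Brutzkus *et al.* [1] | Leaky rectifiers, fixed output weights | Separable with a margin | Zero training error |
| Frei *et al.* [5] | Leaky rectifiers, fixed output weights | Isotropic log-concave, best linear error OPT | Error $\tilde O(\sqrt{\mathrm{OPT}})$ |
| Diakonikolas *et al.* [4] | One unit on a sphere | Well-spread inputs, Massart noise | Bayes error $+\,\varepsilon$ |
| Theorem 2, part 1 | Monotone units, any width, all weights trained | OC hypotheses, start below $E_c$ | Bayes error |

Several ingredients of the proof are known. Moving each hidden unit along the separating vector is the idea of [7, Lemmas 4 and 5], and it also underlies [1] and [5]. The tolerance to label noise of losses with $\ell(z)+\ell(-z)$ constant is due to Ghosh *et al.* [6], and a sigmoidal loss is used in [4]. A pointwise relation between derivatives in the input and in the first-layer weights was exploited by Ma and Ying [11]. The new step is that, in the direction of Gori and Tesi, such a relation survives averaging over the patterns without cancellation. Isoperimetry then replaces the lower bound on $\sigma'$ required in [1] and [5].

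Our theorems do not contain those of [7] or [1], because a finite training set is disconnected. For purely adversarial noise, the bound of [5] is much better than Theorem 3. Our exponents are large and have not been optimized, and algorithms designed for halfspaces, such as that of [4], are faster.

The absolute cost is the one Minkowski cost that [7, Sec. V] had to exclude. Here it is the cost for which the overlap cancels exactly.

With several classes and the architecture of [7, Theorem 2], each output has its own hidden units, and our results apply to each output whose two-class problem satisfies the hypotheses. The proof does not cover shared hidden units or deeper fully connected networks, which are studied under other assumptions in [9]. In those networks, the backward signal to a first-layer unit can change sign within a class.

## VI. Conclusions

For one hidden layer and the absolute cost, linear separability of the patterns can be replaced by linearity of the Bayes rule, provided that the decision regions are connected in the sense of OC.1. Gradient flow that once does better than a constant rule then reaches the Bayes error at every width, even though its units may saturate. It remains open whether the exponent in Theorem 3 can be made independent of $\kappa$.

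## Appendix

Lemma 1 removes the overlap from the cost. Lemma 2 bounds the variation of the output by the gradient. Lemma 3 deduces that, under (1), the output becomes constant on each region, which yields Theorems 1 and 2. Lemma 4 is a quantitative form of Lemma 3 and yields Theorem 3. Lemma 5 verifies (2) for Gaussian environments.

We use the notation
$$d\nu=|q|\,dx,\qquad m_\pm=\nu(\Omega_\pm)=\pi_\pm-B>0,\qquad \chi=\pm1\ \text{ on }\Omega_\pm .$$
We also put $h=\ell(\chi f)$ and $\delta=|\ell'(\chi f)|$. Explicitly, $\delta=ru(1-u)^r$ on $\Omega_+$ and $\delta=ru^r(1-u)$ on $\Omega_-$. The OC hypotheses are assumed in Lemmas 1–4.

**Lemma 1:** We have
$$E=B+L,\qquad L=\int h\,d\nu,\qquad -G=\int\chi\,\delta\,\nabla_\theta f\,d\nu.\tag{4}$$
The probability of misclassification lies between $B$ and $B+2^rL$.

*Proof:* Write $p_\pm=\min(p_+,p_-)+\max(\pm q,0)$. If $B=0$, the common part vanishes. If $r=1$, then $\ell(z)+\ell(-z)=1$, so the common part contributes $B$ to $E$ and nothing to $G$. This gives (4).

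The probability of misclassification is $B$ plus the $\nu$-measure of the set where the network disagrees with $\chi$. On that set, $h\ge2^{-r}$. □

**Lemma 2:** Let $U$ be a measurable set on which the Jacobian of $\Phi$ has operator norm at most $M$ almost everywhere. Then
$$\int_U|A|\,|\nabla_x h|\,d\nu\le M\,|\theta|\,|G|.\tag{5}$$
Moreover, for all real $c_0$ and $c_1$,
$$\Big|\int\chi\,\delta\,(c_1f+c_0)\,d\nu\Big|\le(|c_1|\,|\theta|+|c_0|)\,|G|.\tag{6}$$

*Proof:* Put
$$S(x)=\sum_j|v_j|\,|w_j|\,\sigma'(w_j\cdot X)\ge0.$$
Let $\xi$ be the direction in weight space whose $w_j$-component is $\operatorname{sign}(v_j)|w_j|\,e$ and whose other components are zero. Then $|\xi|\le|\theta|$ and $\xi\cdot\nabla_\theta f=AS$. Since $\chi A=|A|$, equation (4) gives
$$\int|A|\,\delta\,S\,d\nu=-\xi\cdot G\le|\theta|\,|G|.\tag{7}$$

For almost every $x$,
$$\nabla_xf=\sum_jv_j\,\sigma'(w_j\cdot X)\,\nabla_x(w_j\cdot X).$$
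The exceptional points of $\sigma$ cause no difficulty, because the gradient of a locally Lipschitz function vanishes almost everywhere on each of its level sets. As $\sigma'\ge0$, we get $|\nabla_xh|=\delta|\nabla_xf|\le M\delta S$ on $U$. Now (5) follows from (7).

For (6), use the direction whose $(v,b)$-component is $(c_1v,\,c_1b+c_0)$ and whose other components are zero. The derivative of $f$ in this direction is $c_1f+c_0$. □

**Lemma 3:** Suppose that (1) holds. Along a subsequence, the outputs converge almost everywhere on $\Omega_\pm$ to constants $u_\pm\in[0,1]$. Either both constants belong to $\{0,1\}$, or $u_+=u_-\in(0,1)$. If $r=1$, the second case requires $\pi_+=\pi_-$.

*Proof:* Let $U$ be a closed ball in $\Omega_+$. On $U$, the weight $|A||q|$ is bounded below and $\Phi$ is Lipschitz. By (5), $\int_U|\nabla h_k|\,dx\to0$. The ordinary Poincaré inequality on a ball shows that $h_k$ minus its mean over $U$ tends to zero in $L^1(U)$.

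Since $0\le h_k\le1$, we may pass to a subsequence along which the mean over one ball converges. Balls with overlapping interiors have the same limit. By connectedness, $h_k$ converges to a single constant in $L^1_{\rm loc}(\Omega_+)$, and almost everywhere along a further subsequence. The same argument applies to $\Omega_-$. This gives $u_+$ and $u_-$.

On each region, $\delta$ and $\delta f$ are continuous functions of $u\in[0,1]$ that vanish at the endpoints, and $\delta>0$ in between. Let $\delta_\pm$ be the values of $\delta$ at $u_\pm$. Dominated convergence in (6), with $(c_0,c_1)=(1,0)$, gives
$$m_+\delta_+=m_-\delta_-.$$
Hence, if one of $u_\pm$ lies in $(0,1)$, so does the other.

In that case, let $f_\pm$ be the corresponding activations. Taking $(c_0,c_1)=(0,1)$ gives $m_+\delta_+f_+=m_-\delta_-f_-$, so $f_+=f_-$. If $r=1$, it follows that $\delta_+=\delta_-$, and thus $m_+=m_-$. □

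*Proof of Theorem 1:* Pass to a subsequence along which the cost converges, and apply Lemma 3. The limit is
$$B+m_+(1-u_+)^r+m_-u_-^r.$$
It equals $B$ for $(u_+,u_-)=(1,0)$, and $1-B\ge1/2\ge E_c$ for $(0,1)$. In all other cases $u_+=u_-$, and the limit is the cost of a constant output. For $r=1$, this cost is $\pi_+$ or $\pi_-$ by the last assertion of Lemma 3.

If $G(\theta)=0$, apply Lemma 3 to the constant sequence. The output is continuous with values in $(0,1)$, so it equals $u_+=u_-$ on both regions. □

*Proof of Theorem 2:* 1) For each example, $\ell(yf)$ is locally absolutely continuous along the flow, with derivative $g\cdot\dot\theta$ almost everywhere. The exceptional points of $\sigma$ are handled by the level-set argument of Lemma 2. On bounded sets of weights, $|g|\le C(1+|X|)$. Fubini's theorem therefore gives $\dot E=-|G|^2$. Thus the cost converges, and by the Cauchy–Schwarz inequality
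$$\int_0^\infty|G|^2dt\le1,\qquad|\theta(t)|\le|\theta_0|+\sqrt t.\tag{8}$$

If $(1+|\theta|)|G|$ were bounded away from zero for large $t$, then $|G|^2$ would be at least a constant times $1/t$, contradicting (8). Hence (1) holds along some sequence $t_k\to\infty$, and Theorem 1 applies. The value $1-B$ is excluded because $E(\theta_0)<1-B$. The statement on misclassification follows from Lemma 1.

2) Here the constants $C$ may depend on the problem, the network and $\theta_0$, but not on $\eta$. For squashing $\sigma$, differentiation gives
$$|\nabla_\theta f|\le C(1+|v|)(1+|X|),\qquad\|\nabla_\theta^2f\|\le C(1+|v|)(1+|X|)^2.$$
So $\mathbb E|g|^2$ and $\|\nabla^2E\|$ are at most $C(1+|v|)^2$. Since $\sigma$ is bounded, step $t$ changes $v$ by at most $C\eta_t$. With $\tau_t=1+\eta_0+\dots+\eta_t$, we thus have $1+|v|\le C\tau_t$ throughout that step.

Write $G_t=G(\theta_t)$ and $\xi_t=g(\theta_t;x_t,y_t)-G_t$. Taylor's formula gives
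$$E(\theta_{t+1})-E(\theta_t)=-\eta_t|G_t|^2-\eta_tG_t\cdot\xi_t+\rho_t,\tag{9}$$
where $\mathbb E|\rho_t|\le C\eta_t^2\tau_t^4$. The martingale differences $\eta_tG_t\cdot\xi_t$ and $\eta_t\xi_t$ also have second moments at most $C\eta_t^2\tau_t^4$. These bounds are summable because $a>5/6$. Hence the series $\sum\rho_t$, $\sum\eta_tG_t\cdot\xi_t$ and $\sum\eta_t\xi_t$ converge almost surely.

As $E$ is bounded, (9) shows that $\sum\eta_t|G_t|^2<\infty$ and that $E(\theta_t)$ converges. The Cauchy–Schwarz inequality then gives $|\theta_t|=O(\sqrt{\tau_t})$ almost surely. Since $\sum\eta_t/\tau_t=\infty$, condition (1) holds along a subsequence, and Theorem 1 applies.

Finally, $\sum\eta_t^2\tau_t^4\to0$ as $\eta\to0$. The sums of the last two terms in (9) therefore tend to zero in probability. If $E(\theta_0)<E_c$, the limiting cost is below $E_c$ with probability tending to one, and it then equals $B$. □

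*Proof of Corollary 1:* The initial output is $1/2$, which is a best constant, so $E(\theta_0)=E_c$. The $v_j$-component of $G(\theta_0)$ is $\ell'(0)\,\mathbb E[y\,\sigma(w_j\cdot X)]$. If one of these is nonzero, the flow moves, the cost falls below $E_c$, and Theorem 2 applies.

If $\sigma$ is strictly increasing, then $\int\sigma((w_1+se)\cdot X)\,q\,dx$ is strictly increasing in $s$, because $Aq>0$ on both regions. It has at most one zero on each line parallel to $e$, and Fubini's theorem completes the proof. □

*Proof of Corollary 2:* By Theorem 2, choose $t_0$ such that the flow of $E$ has cost at most $B+\varepsilon/2$ at time $t_0$. By (8), which also holds for the training cost, both flows stay in the ball of radius $|\theta_0|+\sqrt{t_0}$ until then.

On this ball, the uniform law of large numbers applies to the loss and to $g$. Changing $\alpha T$ labels alters their averages by at most
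$$C\sqrt\alpha\,\Big(\frac1T\sum_i(1+|X_i|^2)\Big)^{1/2}.$$
With probability tending to one, the training cost and its gradient are therefore within $C'\sqrt\alpha$ of $E$ and $G$ on the ball, for all choices of the adversary.

Since $G$ is Lipschitz on the ball, Gronwall's inequality puts the two flows within $C''\sqrt\alpha$ of each other at time $t_0$. For small $\alpha$, both bounds hold at that time. The training cost does not increase afterwards. □

From now on, $r=1$. Put
$$m=\min(m_+,m_-)=E_c-B\le\tfrac12,\qquad\Gamma(z)=\min(z,m-z).$$

**Lemma 4:** Let $u_\pm\in(0,1)$ be arbitrary, and put
$$N=(1+|\theta|)\,|G|,\qquad Z=\int_{\Omega_+}|u-u_+|\,d\nu+\int_{\Omega_-}|u-u_-|\,d\nu.$$
Then $\Gamma(L)\le8N+18Z$.

*Proof:* Let $\bar L=m_+(1-u_+)+m_-u_-$. Since $|L-\bar L|\le Z$, it suffices to prove $\Gamma(\bar L)\le8N+17Z$. We may assume $\Gamma(\bar L)>0$. Put $\omega=u_+-u_-$. From $\bar L\ge m(1-\omega)$ we get $\omega>0$ and
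$$\omega\bar L\ge\bar L(m-\bar L)/m\ge\Gamma(\bar L)/2.\tag{10}$$

Let $\bar u=(u_++u_-)/2$. Exchanging the classes and the sign of $f$ if necessary, we may assume $\bar u\ge1/2$. Define
$$p=1-\bar u,\qquad c=\log\frac{\bar u}{p},\qquad\Lambda=2+\log\frac1p,\qquad\varphi(u)=u(1-u)\Big(\log\frac u{1-u}-c\Big).$$
The inequality $\log z\ge1-1/z$ gives
$$\varphi(u)\ge(1-u)(u-\bar u)\quad(u\ge\bar u),\qquad-\varphi(u)\ge u(\bar u-u)\quad(u\le\bar u).$$

We also have $|\varphi(u)|\le\Lambda|u-\bar u|$. Indeed, for $s,\bar s\in(0,1)$, the quantity $s|\log(s/\bar s)|$ is at most $|s-\bar s|$ if $s\le\bar s$, and at most $(1+\log(1/\bar s))|s-\bar s|$ otherwise. Apply this to the pairs $(u,\bar u)$ and $(1-u,1-\bar u)$, and add.

It follows that $\varphi$ has a $\Lambda$-Lipschitz minorant whose value at $u_+$ is $(1-u_+)\omega/2$. Likewise, $-\varphi$ has one whose value at $u_-$ is $u_-\omega/2$. Integrate these over $\Omega_+$ and $\Omega_-$, respectively. Since $\varphi(u)=\delta\,(f-c)$, inequality (6) gives
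$$\omega\bar L/2\le(|\theta|+c)\,|G|+\Lambda Z.\tag{11}$$

*Case $p\ge1/8$.* Here $c<2$ and $\Lambda<4.1$. By (10) and (11), $\Gamma(\bar L)\le8N+17Z$.

*Case $p<1/8$.* Here $1-u_-\le2p$, so $u_->3/4$. The function $u(1-u)$ is 1-Lipschitz, and (6) with $c_1=0$ gives
$$|G|+Z\ge m_-u_-(1-u_-)-m_+u_+(1-u_+)=u_-(m_--\bar L)-\omega\,m_+(1-u_+).$$
We have $m_--\bar L\ge\Gamma(\bar L)>0$ and $\bar L\ge\frac34m_-$. Hence
$$m_+(1-u_+)\le m_-(1-u_-)\le2pm_-\le3p\bar L.$$
Combining these facts with (11), we obtain
$$\tfrac34\Gamma(\bar L)\le|G|+Z+6p\big[(|\theta|+c)|G|+\Lambda Z\big]\le3N+5Z,$$
because $6p<1$, $6pc<2$ and $6p\Lambda<4$. This proves the claim. □

*Proof of Theorem 3:* 1) Take $u_\pm$ to be medians of $u$ on $\Omega_\pm$ with respect to $\nu$. Medians attain the infimum in (2), and $|\nabla u|=|\nabla h|$. So (2) and (5) give $Z\le N/\kappa$. By Lemma 4, $\Gamma(L)\le26N/\kappa$, which is (3).

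2) Put $\lambda=\kappa/26$ and $H(z)=z/(m-z)$. Since $\varepsilon\le1/2$ and $\kappa\le1$, the number
$$\gamma=\frac{\lambda\,\varepsilon^{1+4/\lambda}}{8R}\qquad\text{satisfies}\qquad\tau\gamma^2\ge\frac{\kappa^2\,2^{20/\kappa}}{208^2}>1.\tag{12}$$

Suppose that $L>\varepsilon$ at time $\tau$. Then $\varepsilon\le L\le m-\varepsilon$ on $[0,\tau]$. Let $s(t)=R+\int_0^t|G|$, so that $1+|\theta|\le s$. By (3),
$$\frac d{dt}\log H(L)\le-\frac{|G|^2}{\Gamma(L)}\le-\lambda\,\frac{\dot s}{s}.$$
The quantity $H(L)$ falls by a factor of at most $\varepsilon^{-2}$, so $s\le R\varepsilon^{-2/\lambda}$. Using (3) again gives $|G|\ge\gamma$ on $[0,\tau]$. This contradicts (8) and (12).

3) Let $\eta=\tau/K$ and $Q=4\sqrt\tau$. Write $g_t$ for the vector actually used at step $t$, and put $G_t=G(\theta_t)$ and $\xi_t=g_t-G_t$. The hypotheses on $\sigma$ give
$$|\nabla_\theta f|^2\le(1+|\theta|)^2(1+|X|^2),\qquad\|\nabla^2_\theta f\|\le|X|+|\theta|\,|X|^2.$$
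As $|\ell'|,|\ell''|\le1/4$, it follows that $\|\nabla^2E\|\le(1+|\theta|)^2D$.

Let $t^*$ be the first time at which $1+|\theta_t|>Q$. For $t<t^*$, conditionally on the past,
$$\mathbb E|g_t|^2\le Q^2D,\qquad|G_t|\le Q\sqrt D,\qquad|\mathbb E\xi_t|\le Q\sqrt{D/K_0}.$$
The last bound is the Cauchy–Schwarz inequality applied to the event of corruption.

Let $t$ range up to $\min(K,t^*)$, and consider
$$Y_1=\max_t\Big|\eta\sum_{i<t}\xi_i\Big|,\qquad Y_2=\max_t\Big|\eta\sum_{i<t}G_i\cdot\xi_i\Big|,\qquad Y_3=Q^2D\,\eta^2\!\!\sum_{i<\min(K,t^*)}\!\!|g_i|^2.$$
Split $\xi_i$ into its conditional mean and a martingale difference, and use Doob's inequality. This gives
$$\mathbb EY_1\le3\tau Q\sqrt{D/K_0},\qquad\mathbb EY_2\le3\tau Q^2D/\sqrt{K_0},\qquad\mathbb EY_3\le\tau^2Q^4D^2/K_0.$$
For $C_0\ge1$, each bound is at most $256\varepsilon^2/\sqrt{C_0}$. For large $C_0$, Markov's inequality gives $Y_1,Y_2,Y_3\le\varepsilon/12$ with probability at least $1-\varepsilon$. We work on this event.

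Define
$$F_t=L(\theta_0)-\eta\sum_{i<t}|G_i|^2,\qquad s_t=R+1+\eta\sum_{i<t}|G_i|.$$
Every step before $\min(K,t^*)$ has length at most one, by the bound on $Y_3$. Taylor's formula and the triangle inequality therefore give, for $t\le\min(K,t^*)$,
$$|L(\theta_t)-F_t|\le Y_2+2Y_3\le\varepsilon/4,\qquad1+|\theta_t|\le s_t.\tag{13}$$
In particular $\eta\sum_{i<t}|G_i|^2\le1$, so $s_t\le R+1+\sqrt\tau<Q$. Thus $t^*>K$, and (13) holds for all $t\le K$.

Suppose that $F_K\ge\varepsilon/2$. Then $\varepsilon/2\le F_t\le m-\varepsilon$ for all $t\le K$. By (3) and (13),
$$|G_t|\ge\frac{\lambda\,\Gamma(F_t)}{2s_t}.\tag{14}$$
Hence, by Bernoulli's inequality,
$$\frac{H(F_t)}{H(F_{t+1})}\ge1+\frac{\eta|G_t|^2}{\Gamma(F_t)}\ge1+\frac\lambda2\cdot\frac{s_{t+1}-s_t}{s_t}\ge\Big(\frac{s_{t+1}}{s_t}\Big)^{\lambda/2}.$$
Since $H(F_0)/H(F_K)\le\varepsilon^{-2}$, we get $s_K\le2R\varepsilon^{-4/\lambda}$. Now (14) gives $|G_t|\ge\gamma$ for all $t<K$, and (12) forces $F_K<0$, a contradiction.

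Therefore $F_K<\varepsilon/2$, and (13) gives $L(\theta_K)<\varepsilon$. □

**Lemma 5:** Let $\rho$ be a positive log-concave probability density on $(0,\infty)$ with median $t_1\ge2/3$. Let $t$ have density $\rho$, and let $x'$ be an independent standard Gaussian vector. For every bounded locally Lipschitz $h$,
$$\inf_c\mathbb E|h(t,x')-c|\le8\,\mathbb E\big[t\,|\nabla h(t,x')|\big].$$

*Proof:* We may assume that the right side is finite. Let $F$ be the distribution function of $\rho$. Log-concavity makes $\rho/(1-F)$ nondecreasing. Hence $F(t)\le t\rho(t)/(1-F(t))$, that is, $F(1-F)\le t\rho$.

Put $\bar h(x')=2\int_{t_1}^\infty h(t,x')\rho(t)\,dt$. For fixed $x'$,
$$\int|h-\bar h|\,\rho\le2\iint|h(t)-h(s)|\,\rho(t)\rho(s)\le4\int|\partial_th|\,F(1-F)\le4\int t\,|\partial_th|\,\rho.$$
Also, $|\nabla\bar h|\le3\int t\,|\nabla h|\,\rho\,dt$, since $t_1\ge2/3$.

The Maurey–Pisier inequality [13] states that $\mathbb E|\bar h-\mathbb E\bar h|\le\sqrt{\pi/2}\;\mathbb E|\nabla\bar h|$ for a standard Gaussian vector in any dimension. Adding the two estimates gives the constant $4+3\sqrt{\pi/2}<8$. □

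*Proof of Corollary 3:* Rotate the coordinates so that $A(x)=x_1$, and let $\Omega_\pm$ be the two open halfspaces. The OC hypotheses are immediate. Put $t=|x_1|$.

In case 1, $\nu$ is proportional on each halfspace to the law in Lemma 5, with $\rho(t)\propto e^{-t^2/2}\sinh(|\mu|t)$. This density is log-concave. Since $\sinh$ is increasing, its median is at least that of the half-normal law, which exceeds $2/3$. Thus $\kappa=1/8$.

In case 2, $|q|$ lies between $\beta$ times the Gaussian density and that density itself. Lemma 5 with the half-normal law gives $\kappa=\beta/8$. □

## References

[1] A. Brutzkus, A. Globerson, E. Malach, and S. Shalev-Shwartz, "SGD learns over-parameterized networks that provably generalize on linearly separable data," in *Proc. ICLR*, 2018.

[2] G. Cerami, "Un criterio di esistenza per i punti critici su varietà illimitate," *Rend. Ist. Lombardo Sci. Lett. A*, vol. 112, pp. 332–336, 1978.

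[3] L. Chizat and F. Bach, "On the global convergence of gradient descent for over-parameterized models using optimal transport," in *Proc. NeurIPS*, 2018.

[4] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis, "Learning halfspaces with Massart noise under structured distributions," in *Proc. COLT*, 2020.

[5] S. Frei, Y. Cao, and Q. Gu, "Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise," in *Proc. ICML*, 2021.

[6] A. Ghosh, N. Manwani, and P. S. Sastry, "Making risk minimization tolerant to label noise," *Neurocomputing*, vol. 160, pp. 93–107, 2015.

[7] M. Gori and A. Tesi, "On the problem of local minima in backpropagation," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 14, no. 1, pp. 76–86, 1992.

[8] Z. Ji, J. D. Li, and M. Telgarsky, "Early-stopped neural networks are consistent," in *Proc. NeurIPS*, 2021.

[9] Q. Nguyen and M. Hein, "The loss surface of deep and wide neural networks," in *Proc. ICML*, 2017.

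[10] S. Liang, R. Sun, Y. Li, and R. Srikant, "Understanding the loss surface of neural networks for binary classification," in *Proc. ICML*, 2018.

[11] C. Ma and L. Ying, "On linear stability of SGD and input-smoothness of neural networks," in *Proc. NeurIPS*, 2021.

[12] R. Petit, C. Poon, and G. Peyré, "On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities," arXiv:2605.10775, 2026.

[13] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis* (Lecture Notes in Math., vol. 1206). Berlin: Springer, 1986, pp. 167–241.

[14] G. Wang, G. B. Giannakis, and J. Chen, "Learning ReLU networks on linearly separable data: Algorithm, optimality, and generalization," *IEEE Trans. Signal Processing*, vol. 67, no. 9, 2019.
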